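\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dv}{\operatorname{div}}

\title{\bf Control of the shape of a surface\\ by the timing of growth and diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

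\begin{document}
\maketitle

\begin{abstract}
A morphogen diffusing on a growing surface drives the growth and is diluted by it. The two processes do not commute, and their Lie brackets have been proposed as a way to reach new shapes.

We study a closed connected surface in $\R^3$ that moves with normal velocity $u(t)F(s)$, where $s$ is the concentration of a conserved diffusing signal. There is no source. The only control is the scalar rate $u$, which may take both signs. Assume that the initial concentration is a constant $s_*$ with $F'(s_*)=0$ and $F(s_*)F''(s_*)\neq0$. Assume also that the initial surface satisfies an explicit spectral condition, which we show to be generic. We prove that, given enough time, the surface can follow every smooth isotopy of constant total area, with any prescribed accuracy in any $C^m$ norm. Up to a dilation, every isotopic shape is therefore approximately reachable. When $F'(s_*)\neq0$, such tracking is impossible with small controls and a nearly uniform signal.
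\end{abstract}

\section*{INTRODUCTION}

Developmental biology offers two classical explanations for differences of shape. The first is spatial: morphogens are released at particular places and tell the cells where to grow. The second, called heterochrony, is temporal: the same processes act, but their relative timing changes \cite{Gould}. This paper asks how much the second mechanism can do by itself.

A framework for the question was given by Rossi, Pouradier Duteil, Yakoby and Piccoli \cite{RPYP}. They describe the signal as a probability measure that diffuses on a manifold and is transported by the growth it induces. They regard diffusion and transport as the two vector fields of a switching system, define their Lie bracket, and show that it does not vanish. Their stated purpose is to understand which shapes can be attained, and they leave that problem open.

We solve it for generic surfaces in $\R^3$ that grow in the normal direction, when the mean concentration sits at a nondegenerate extremum of the growth response and the response there is not zero. Responses with an optimal concentration are familiar, auxin being the standard example \cite{Thimann}. The control is one function of time, the rate of growth relative to diffusion. It is the same for all cells and, as in the bracket of \cite{RPYP}, it may be negative. We prove that \emph{every isotopic shape of the same area is approximately reachable}, and that the position of every cell can be prescribed approximately along the way. The control carries no spatial information. That information comes from the asymmetry of the surface: growth dilutes the signal in proportion to the mean curvature, and diffusion separates the spectral components of this pattern in time. We also show that, away from critical points of the response, a monotone quantity obstructs tracking by small controls.

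The closest controllability statement is in \cite{PRBP}. It concerns approximate tracking in $L^2$ for symmetric planar curves, with a signed signal whose value is imposed at a point. Other couplings of growth and diffusion are shown to be well posed in \cite{BL,HACY}. We know of no earlier result on the control of shapes without a source. In our system the linearization reaches only the parallel surfaces, so all shape directions but one are lost. We recover them at third order by a power series expansion, a method used for PDEs in \cite{CC}. Infinitely many lost directions were recovered in \cite{BM}, for a specially built nonlinearity, and our obstruction is a quadratic drift of the kind studied there.

Chow's theorem is known in Banach and Hilbert spaces \cite{DS,HL}, but it needs the rank condition at every point. Here that condition fails at all symmetric shapes, and our spectral condition fails on infinitely many walls, which trajectories must cross. We deal with this by combining the orbit method of \cite{Sussmann} with analyticity and a genericity theorem that holds inside every hypersurface of the space of shapes. For abstract metrics, generic simplicity of the spectrum is proved in \cite{Uhlenbeck}, and the codimension of multiple eigenvalues is studied in \cite{GK}. We can vary only the embedding, and we must also follow the mean curvature.

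Section I presents the model, the results and the functional setting. Section II computes the directions produced by growth cycles. Section III proves the genericity theorem, and Section IV deduces controllability. Section V proves the obstruction.

\section{DESCRIPTION OF THE MODEL}

In this section, we define the control system and state our results. Let $\Sigma$ be a smooth closed connected surface, whose points are the cells. A shape is an embedding $X:\Sigma\to\R^3$. We write $n$ for its outer unit normal, $\vol$ for its area form and $A$ for its total area. The tangential gradient $\nabla$ takes values in $\R^3$, the tangential divergence is $\dv$, and $\Delta=\dv\nabla$ is the Laplace--Beltrami operator. The mean curvature is $\kappa=\dv n$. A bar denotes the average over the surface.

Given a response $F\in C^\infty(\R)$ and a control $u(t)\in\R$, the shape and the concentration $s$ evolve by
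\begin{equation}\label{main}
\partial_tX=u(t)F(s)\,n,\qquad \partial_ts=\Delta s-u(t)\,sF(s)\,\kappa .
\end{equation}
Since $\partial_t\vol=uF(s)\kappa\,\vol$, the second equation says that $\partial_t(s\,\vol)=\Delta s\,\vol$. We normalize the conserved mass to be one. The probability measure $\mu_t=X\#(s\,\vol)$ then solves
\[
\partial_t\mu_t+u(t)\,\nabla\cdot(v[\mu_t]\mu_t)=\Delta_t\mu_t,\qquad v[\mu_t]=F(s)\,n\ \text{ on the surface}.
\]
For $u\equiv1$ this is the equation of \cite{RPYP}. In general, $u$ plays the role of the ratio of the growth step to the diffusion step in their scheme. Our growth law is local, so it does not satisfy their Wasserstein--Lipschitz assumption. We prove the existence result that we need in Section \ref{s-ex}.

\subsection{Main results}

\begin{definition}
A shape is \emph{cyclic} if all eigenvalues of $\Delta$ are simple and $\int\kappa\,\phi\,\vol\neq0$ for every eigenfunction $\phi$, constants included.
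\end{definition}

For a uniform signal, the bracket $[\Delta,v]\mu$ of \cite{RPYP} has density proportional to $\Delta\kappa$. The definition is the corresponding Kalman-type condition: it characterizes approximate controllability of $\partial_t\sigma=\Delta\sigma+u\kappa$, see \cite{Fattorini}.

\begin{theorem}\label{t-main}
Let $s_*>0$ satisfy
\begin{equation}\label{crit}
F(s_*)\neq0,\qquad F'(s_*)=0,\qquad F''(s_*)\neq0 .
\end{equation}
Let $(\gamma_\tau)_{\tau\in[0,1]}$ be a smooth path of smooth embeddings of $\Sigma$, all of total area $1/s_*$, with $\gamma_0$ cyclic. Let $m\in\mathbb N$ and $\varepsilon>0$. Then, for every sufficiently large $T$, there is $u\in C_c^\infty(0,T)$ such that the solution of \eqref{main} starting from $(\gamma_0,s_*)$ exists on $[0,T]$ and satisfies
\begin{equation}\label{track}
|u(t)|+\|X(t)-\gamma_{t/T}\|_{C^m}+\|s(t)-s_*\|_{C^m}<\varepsilon\qquad\text{for all }t\in[0,T].
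\end{equation}
Moreover, cyclic shapes form a dense $G_\delta$ set, in the $C^\infty$ topology, among the smooth embeddings of area $1/s_*$.
\end{theorem}

An example is $F(s)=se^{-s}$ with $s_*=1$. Any isotopy can be rescaled to have constant total area, so every isotopic shape is approximately reached up to a dilation. After time $T$ the control is zero and the shape stays fixed.

The second result shows that the condition $F'(s_*)=0$ is needed. Fix a smooth shape $X_0$. For $X$ close to $X_0$, let $I(X)$ be the area of the nearby parallel surface $X+\rho n$, $\rho\in\R$, that encloses the same volume as $X_0$.

\begin{theorem}\label{t-obs}
Let $X_0$ have area $1/s_*$ and nonconstant mean curvature, and assume $F(s_*)F'(s_*)\neq0$. There is $\delta>0$ with the following property. If a classical solution of \eqref{main} starting from $(X_0,s_*)$ satisfies $|u|+\|X-X_0\|_{C^4}+\|s-s_*\|_{C^4}\le\delta$ on an interval $[0,T]$ of any length, then
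\[
F(s_*)F'(s_*)\,\big(I(X(T))-I(X_0)\big)\le0 .
\]
If $X_0$ is cyclic, the tracking conclusion of Theorem \ref{t-main} fails for some path with $\gamma_0=X_0$.
\end{theorem}

\begin{remark}
If $F(s_*)=0$, nothing moves. Hence, for a Morse function $F$ and a cyclic initial shape, all paths can be tracked in the sense of \eqref{track} if and only if $F(s_*)\neq0$ and $F'(s_*)=0$. Some hypothesis on the initial shape is also necessary, because \eqref{main} preserves its Euclidean symmetries. A round sphere, for instance, stays round.
\end{remark}

\subsection{The space of shapes}

We follow the idea of \cite{EM} that Lagrangian variables can remove a loss of derivatives. Here this is achieved by treating the normal as a separate unknown.

Fix an odd integer $k\ge\max(7,m+2)$. Let $H^j$ be the Sobolev spaces on $\Sigma$ and let $E=H^k(\Sigma,\R^3)^2$. Define $\B$ as the set of $p=(X,n)\in E$ such that $X$ is an embedding and $n$ is its outer unit normal. The operators $\nabla,\dv:H^j\to H^{j-1}$, for $1\le j\le k$, depend analytically on $X\in H^k$. Thus $\kappa\in H^{k-1}$ depends analytically on $p$.

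For $p\in\B$, isothermal coordinates are harmonic functions for a metric of class $H^{k-1}$, so they are of class $H^k$. They therefore define the same $H^k$ functions and the same $H^{k-1}$ forms as the original charts. In such coordinates
\[
\partial_1^2X+\partial_2^2X=-(\partial_1X\cdot\partial_1n+\partial_2X\cdot\partial_2n)\,n\in H^{k-1},
\]
so $X$ is of class $H^{k+1}$. Let $\HH_p$ be the algebra of functions that are $H^{k+1}$ in isothermal coordinates. Equivalently, $V\in\HH_p$ when $V$ and $\nabla V$ belong to $H^k$.

By elliptic regularity, the domain of $(1-\Delta)^{j/2}$ is $H^j$ for $0\le j\le k$, and it is $\HH_p$ for $j=k+1$. In particular, eigenfunction expansions converge in $\HH_p$. For $V\in\HH_p$ we set
\[
N_pV=(Vn,-\nabla V)\in E,\qquad \ell_p(V)=\int\kappa V\,\vol .
\]

\begin{lemma}\label{l-B}
(i) $\B$ is an analytic submanifold of $E$, and smooth shapes are dense in it.

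(ii) The map $\pi_p(Y,\nu)=Y-(Y\cdot n)n$ sends $T_p\B$ onto $\{W\in H^k:W\cdot n=0\}$, with kernel $N_p\HH_p$.

(iii) The operator $N_p(1-\Delta_p)^{-1}:H^{k-1}\to E$ depends analytically on $p$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the Hilbert space of $1$-forms $\alpha$ with $\alpha,d\alpha\in H^{k-1}$. Since $d(n\cdot dX)=\sum_i dn^i\wedge dX^i$, the map $(X,n)\mapsto(|n|^2-1,\,n\cdot dX)$ is a continuous polynomial from $E$ to $H^k\times\Omega$. The set $\B$ is open in its zero set. For $p\in\B$ consider
\[
L_p(V,\nu)=(\nu\cdot n,\ \nu\cdot dX+dV,\ V+\dv\nu),
\]
which acts from $H^k\times H^k(\Sigma,\R^3)$ to $H^k\times\Omega\times H^{k-1}$.

We claim that $L_p$ is an isomorphism. The equation $L_p(V,\nu)=(\varphi,\alpha,f)$ means that $\nu=\varphi n+\beta^\sharp$ with $\beta=\alpha-dV$, and that
\[
(1-\Delta)V=f-\kappa\varphi-\dv\alpha^\sharp\in H^{k-2}.
\]
This determines $V\in H^k$ uniquely. Both $d\beta=d\alpha$ and $\dv\beta^\sharp=f-\kappa\varphi-V$ lie in $H^{k-1}$. So $\beta$ is $H^k$ in isothermal coordinates, where $dX$ is also $H^k$. Hence $\nu\in H^k$, which proves the claim.

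Up to a factor $2$ in the first, the first two components of $L_p(V,\nu)$ are the derivative of the constraint in the direction $(Vn,\nu)$. The constraint is thus a submersion, and $\B$ is an analytic submanifold.

Given $W$, take $(V,\nu)=L_p^{-1}(0,-n\cdot dW,0)$. Then $(W+Vn,\nu)\in T_p\B$. Also, $(Vn,\nu)$ is tangent exactly when $\nu=-\nabla V$. This gives (ii). Statement (iii) holds because $L_p^{-1}$ is analytic in $p$ and $L_p^{-1}(0,0,f)=(V,-\nabla V)$ with $V=(1-\Delta)^{-1}f$.

For density, let $\Sigma'$ be $\Sigma$ with the isothermal atlas. Approximate $X$ in $H^{k+1}(\Sigma')$ by smooth embeddings, and the identity $\Sigma\to\Sigma'$ in $H^k$ by smooth diffeomorphisms. The compositions, with their normals, converge to $p$ in $E$.
\end{proof}

The derivative of the area along $N_pV$ is $\ell_p(V)$, and $\kappa\not\equiv0$ on a closed surface. Hence
\[
\B_*=\{p\in\B:A(p)=1/s_*\}
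\]
is an analytic hypersurface of $\B$.

\subsection{Existence of solutions}\label{s-ex}

We put $f=(1-\Delta_p)s$ and look for solutions with $p\in H^1(0,T;E)$, $p(t)\in\B$, and
\[
f\in L^2(0,T;H^{k-1})\cap H^1(0,T;H^{k-3})\subset C([0,T];H^{k-2}).
\]
For continuous $u$ such solutions are classical, and $(p,s)$ is continuous in $\B\times H^k$. We write $\hat p=(p,1/A(p))$ for the state with uniform signal.

\begin{lemma}\label{l-ex}
Solutions in this class are unique. Given $T>0$ and $p\in\B$, a solution exists for all $u$ near $0$ in $C[0,T]$ and all initial states near $\hat p$ in $\B\times H^k$. It depends smoothly on these data.
\end{lemma}

\begin{proof}
System \eqref{main} is equivalent to
\begin{equation}\label{pf}
\dot p=u\,\big(F(s)n,\,-F'(s)\nabla s\big),\qquad \dot f=\Delta_pf+u\,b(p,s),
\end{equation}
where $s=(1-\Delta_p)^{-1}f$ and $b=-(1-\Delta)(sF(s)\kappa)-\Delta'[F(s)n]\,s$. Here $\Delta'$ is the derivative of $X\mapsto\Delta\in\mathcal L(H^k,H^{k-2})$. The map $b$ is smooth from $\B\times H^k$ to $H^{k-3}$.

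By Lemma \ref{l-B}(iii), each term in \eqref{pf} is, apart from the factor $u$, either a smooth function of $(p,f)\in\B\times H^{k-2}$ or a smooth operator-valued function of these variables applied to $f\in H^{k-1}$. So the right-hand side is a smooth map from our class to $L^2(0,T;E\times H^{k-3})$. Its first component is tangent to $\B$, and we may work in a chart.

At $u=0$ and the constant solution $\hat p$, the linearized Cauchy problem is
\[
(\xi,\eta)\mapsto(\dot\xi,\ \dot\eta-\Delta_p\eta,\ \xi(0),\ \eta(0)).
\]
For an equivalent scalar product, $\Delta_p$ is self-adjoint and nonpositive on $H^{k-3}$, with domain $H^{k-1}$ and form domain $H^{k-2}$. By the spectral theorem, the linearized problem is an isomorphism. The implicit function theorem gives existence and smoothness.

Suppose that two solutions agree at time $t_0$. Apply the same linear estimate, with $\Delta_{p(t_0)}$, to their difference on $[t_0,t_0+h]$, measuring $p$ in the supremum norm. The remaining terms have Lipschitz constants bounded by a multiple of $h^{1/2}+\sup\|p-p(t_0)\|+\|f\|_{L^2H^{k-1}}$, taken over that interval. This tends to $0$ with $h$, so the solutions agree.
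\end{proof}

When $u=0$ the shape is fixed, and
\begin{equation}\label{heat}
\|s(t)-\bar s\|_{H^k}\le Ce^{-t/C}\|s(0)-\bar s\|_{H^k},
\end{equation}
with $C$ locally uniform in $p$. Waiting therefore resets the signal without changing the shape.

\section{DIRECTIONS GENERATED BY GROWTH CYCLES}

In this section, we compute the effect of a small cycle of growth and shrinkage. We then reduce \eqref{main} to a system without drift on $\B_*$. We assume \eqref{crit} until the end of Section IV.

\subsection{Third-order expansion}

Let $\Psi_u(p)$ be the final shape obtained from $\hat p$ with a small control $u\in C_c^\infty(0,T)$. For $w\in C_c^\infty(\R)$ define
\[
\sigma_w(t)=\int_{-\infty}^tw(t')\,e^{(t-t')\Delta}\kappa\,dt',\qquad Q(w)=\int w(t)\,\sigma_w(t)^2\,dt .
\]
Since $\Delta\sigma_w=\sigma_{\dot w}-w\kappa$, the curve $\sigma_w$ is continuous and bounded in $\HH_p$. By translating time we may always assume that $w$ is supported in some $(0,T)$.

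\begin{lemma}\label{l-exp}
Let $p\in\B_*$ and $c_*=\frac12s_*^2F(s_*)^2F''(s_*)$. As $\epsilon\to0$, we have in $E$
\[
\Psi_{\epsilon w}(p)=p+\epsilon F(s_*)\Big(\int w\Big)N_p1+\epsilon^3c_*N_pQ(w)+O(\epsilon^4).
\]
\end{lemma}

\begin{proof}
Put $\sigma=-s_*F(s_*)\sigma_w$. By Lemma \ref{l-ex}, we have $s=s_*+\epsilon\sigma+O(\epsilon^2)$ in $C([0,T];H^k)$ and $\nabla s=\epsilon\nabla\sigma+O(\epsilon^2)$ in $L^2(0,T;H^k)$. Since $F'(s_*)=0$,
\[
\dot n=-\epsilon^3F''(s_*)\,w\,\sigma\nabla\sigma+O(\epsilon^4).
\]
In particular $n(t)=n(0)+O(\epsilon^3)$, and therefore
\[
\dot X=\big(\epsilon F(s_*)w+\tfrac12\epsilon^3F''(s_*)\,w\,\sigma^2\big)\,n(0)+O(\epsilon^4).
\]
Integrating in time gives the result.
\end{proof}

The cubic term is odd in $\epsilon$, so both of its signs are available. To describe its span we introduce three subspaces of $\HH_p$:
\begin{itemize}
\item $\Q_p$ is the linear span of $1$ and of all $Q(w)$ with $\int w=0$;
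\item $\K_p$ is the closed span of the projections of $\kappa$ on the eigenspaces of $\Delta$;
\item $\D_p$ is the closed span of $1$ and of all products of two elements of $\K_p$.
\end{itemize}
The space $\K_p$ is also the closed span of $\{e^{a\Delta}\kappa:a>0\}$, and of $\{(z-\Delta)^{-1}\kappa:z>0\}$. Indeed, a functional that annihilates either family annihilates each projection, by uniqueness of Dirichlet series or by taking residues. If $\int\kappa\,\vol\neq0$, then $1\in\K_p$ and so $\K_p\subset\D_p$.

\begin{lemma}\label{l-prod}
(i) $\D_p\subset\overline{\Q_p}$.

(ii) If the spectrum is simple and $\kappa$ is orthogonal to at most one eigenspace, then $\D_p=\HH_p$.
\end{lemma}

\begin{proof}
(i) If $w_0,w_1,w_2$ have zero integral, polarization gives
\[
\int\big(w_0\sigma_{w_1}\sigma_{w_2}+w_1\sigma_{w_0}\sigma_{w_2}+w_2\sigma_{w_0}\sigma_{w_1}\big)\,dt\in\Q_p .
\]
Take $w_0$ supported in $(0,\infty)$. For $i=1,2$ take $w_i=v_i-v_i(\cdot-L)$, with arbitrary $v_i\in C_c^\infty(-\infty,0)$. The curve $\sigma_{w_0}$ vanishes for negative times and decays exponentially at $+\infty$. As $L\to\infty$ the last two terms thus tend to zero, and we get $\int w_0\sigma_{v_1}\sigma_{v_2}\,dt\in\overline{\Q_p}$.

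Now let $v_1\to\delta_{-a}$, $v_2\to\delta_{-b}$ and $w_0\to\delta_t-\delta_{t'}$. Then let $t\to0$ and $t'\to\infty$. We obtain $e^{a\Delta}\kappa\;e^{b\Delta}\kappa-\bar\kappa^2\in\overline{\Q_p}$ for all $a,b>0$.

(ii) Here $\K_p$ contains all functions in $\HH_p$ orthogonal to some eigenfunction $\phi$. Let $V,\chi\in\HH_p$ be supported in a small disc, with $\chi=1$ on the support of $V$. Choose $V_1,V_2\in\HH_p$, with supports disjoint from each other and from the disc, such that $V+V_1$ and $\chi+V_2$ are orthogonal to $\phi$. Then $V=(V+V_1)(\chi+V_2)\in\D_p$. A partition of unity concludes the proof.
\end{proof}

\subsection{Reduction to a system without drift}

Let $V_\alpha(p)$ range over the constant $1$ and the products $(z-\Delta)^{-1}\kappa\;(z'-\Delta)^{-1}\kappa$ with $z,z'>0$. Define
\[
Z_{\alpha\beta}(p)=N_p\big(\ell_p(V_\beta)V_\alpha-\ell_p(V_\alpha)V_\beta\big).
\]
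By Lemma \ref{l-B}(iii) and the product rule, these are analytic vector fields on $\B_*$. We call this family $\mathcal Z$. If $\ell_p$ vanishes on $\D_p$, all of them vanish at $p$. Otherwise
\begin{equation}\label{span}
\overline{\operatorname{span}}\,\{Z(p):Z\in\mathcal Z\}=N_p(\D_p\cap\ker\ell_p).
\end{equation}

A vector $Y$ is \emph{tangent} to a set $\mathcal R$ at $q$ if, in a chart, $\operatorname{dist}(q+tY,\mathcal R)=o(t)$ as $t\to0$. The tangent vectors at $q$ form a closed set. We use the invariance theorem of \cite{Brezis}: \emph{a relatively closed subset of an open set in a Banach space is invariant under every locally Lipschitz vector field that is tangent to it at each of its points.}

Fix $\eta>0$ and an open set $\U\subset\B$ on which $\|1/A(p)-s_*\|_{H^k}<\eta$. A trajectory is \emph{admissible} if $u\in C_c^\infty(0,T)$ and, at all times, $|u|<\eta$, $p\in\U$ and $\|s-s_*\|_{H^k}<\eta$. For $p,q\in\U$ we write $p\rightsquigarrow q$ if, for each neighbourhood $\mathcal V$ of $\hat q$, one control steers a whole neighbourhood of $\hat p$ into $\mathcal V$ along admissible trajectories.

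This relation is reflexive, transitive and closed in $q$. By Lemma \ref{l-ex} and \eqref{heat}, we have $p\rightsquigarrow\Psi_{\epsilon w}(p)$ for small $\epsilon$, locally uniformly in $p$: apply the control, then wait.

\begin{proposition}\label{p-red}
Let $\U_*$ be open in $\U\cap\B_*$, and let $p\in\U_*$. Let $\OO$ be the orbit of $p$, that is, the set reached from $p$ by concatenating trajectories of $\pm\mathcal Z$ in $\U_*$. Then $p\rightsquigarrow q$ for every $q$ in the closure of $\OO$ in $\U_*$.
\end{proposition}

\begin{proof}
The set $\mathcal R=\{q\in\U_*:p\rightsquigarrow q\}$ is relatively closed and contains $p$. It is enough to prove that each $Z\in\mathcal Z$ is tangent to it at each $q\in\mathcal R$. We may assume that $\ell_q\neq0$ on $\D_q$. By Lemma \ref{l-prod}(i), there is $V'\in\Q_q$ with $\ell_q(V')=1$, and the closure of $\Q_q\cap\ker\ell_q$ contains $\D_q\cap\ker\ell_q$. So we need only show that $N_qV$ is tangent for $V\in\Q_q\cap\ker\ell_q$.

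Write $V=\sum a_iQ_i$ and $V'=\sum b_iQ_i$. Here $Q_0=1$, and $Q_i=Q(w_i)$ with $\int w_i=0$ for $i\ge1$. Choose $w_0$ with $\int w_0=1$. For a small vector $r=(r_i)$, apply to $q$ in turn the maps $\Psi$ with controls $(r_0/F(s_*))w_0$ and $(r_i/c_*)^{1/3}w_i$. Call the result $\Gamma(r)$. Then $\Gamma$ is continuous and $q\rightsquigarrow\Gamma(r)$.

Since $\Psi$ is smooth and $\Psi_0$ is the identity, $\Psi_{\epsilon w}-\mathrm{id}$ has Lipschitz constant $O(\epsilon)$ near $q$. Lemma \ref{l-exp} therefore gives
\[
\Gamma(r)=q+N_q\sum r_iQ_i+O(|r|^{4/3}).
\]
In particular, $A(\Gamma(ta+t'b))=A(q)+t'+O\big((|t|+|t'|)^{4/3}\big)$. By the intermediate value theorem, there is $t'=O(|t|^{4/3})$ for which this area equals $A(q)$. The corresponding point lies in $\mathcal R$ and equals $q+tN_qV+o(t)$.
\end{proof}

\section{GENERICITY INSIDE HYPERSURFACES}

In this section, we show that no hypersurface consists entirely of shapes with $\D_p\neq\HH_p$.

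\begin{proposition}\label{p-gen}
Let $\W$ be a smooth submanifold of $\B_*$ of codimension $d\in\{0,1\}$. On a residual subset of $\W$, the spectrum of $\Delta$ is simple and $\kappa$ is orthogonal to at most $d$ eigenspaces.
\end{proposition}

The proof uses small bumps. A bump of size $r$ changes the spectrum by $O(r^2)$, while it adds a mass of order $r$ to the measure $\kappa\,\vol$.

\subsection{Taylor expansion for small bumps}

Fix $p\in\B$ and an eigenvalue $\lambda$ of $-\Delta_p$. For $q$ near $p$, let $P_q$ be the spectral projector for the cluster of eigenvalues near $\lambda$, and let $\lambda_q$ be their arithmetic mean. For $\phi,\psi$ in the $\lambda$-eigenspace at $p$, define the analytic functions
\[
G_{\phi,\psi}(q)=\int\big(\nabla P_q\phi\cdot\nabla P_q\psi-\lambda_q\,P_q\phi\,P_q\psi\big)\vol_q,\qquad
C_\phi(q)=\int\kappa_q\,P_q\phi\;\vol_q .
\]

Let $\zeta$ be smooth and nonincreasing on $[0,\infty)$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Fix distinct points $x_1,\dots,x_9\in\Sigma$. For small $r>0$ and $\epsilon\in\R^9$ near $0$, set
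\[
X_\epsilon=X+\sum_i\epsilon_i\,\xi_i\,n(x_i),\qquad \xi_i=r\,\zeta\big(|X-X(x_i)|/r\big).
\]
This is the image of $X$ under a smooth family of diffeomorphisms of $\R^3$, so it defines a smooth family in $\B$. We write $[\,\cdot\,]_j$ for the homogeneous term of degree $j$ in a Taylor expansion at $\epsilon=0$.

\begin{lemma}\label{l-bump}
There are constants $a_2,a_3>0$ such that, as $r\to0$,
\begin{align}
[A]_2&=a_2r^2\sum\epsilon_i^2+o(r^2),\qquad [A]_3=O(r^2),\label{b1}\\
[G_{\phi,\psi}]_2&=-a_2r^2\lambda\sum\phi(x_i)\psi(x_i)\,\epsilon_i^2+o(r^2)\qquad\text{if }\phi\perp\psi,\label{b2}\\
[C_\phi]_3&=a_3r\sum\phi(x_i)\,\epsilon_i^3+o(r).\label{b3}
\end{align}
\end{lemma}

\begin{proof}
The supports of the $\xi_i$ are disjoint and have area $O(r^2)$. On the $i$-th one, the metric $g$ becomes
\[
g_\epsilon=g+\epsilon_i(d\xi_i\otimes\vartheta_i+\vartheta_i\otimes d\xi_i)+\epsilon_i^2\,d\xi_i\otimes d\xi_i ,
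\]
where $d\xi_i=O(1)$ and $\vartheta_i=n(x_i)\cdot dX=O(r)$. After dilation by $1/r$, this piece of surface converges in $C^2$ to the graph of $\epsilon_i\zeta(|y|)$ over a plane. This gives \eqref{b1}, with $a_2=\frac12\int_{\R^2}|\nabla\zeta|^2$.

Let $\mathsf a_\epsilon,\mathsf m_\epsilon:H^1\to H^{-1}$ be the Dirichlet form and the $L^2$ product of $g_\epsilon$. Each of their Taylor coefficients $\mathsf b$ of positive degree is a form with bounded coefficients supported in the bumps. Thus $\mathsf b$ has norm $O(1)$ from $H^1$ to $H^{-1}$, and norm $O(r)$ from $C^1$ to $H^{-1}$. It is $O(r^2)$ on pairs of $C^1$ functions. In degree one, each bound gains a factor $r$. We have
\[
\phi_\epsilon:=P_\epsilon\phi=\frac1{2\pi i}\oint(z\mathsf m_\epsilon-\mathsf a_\epsilon)^{-1}\mathsf m_\epsilon\phi\,dz .
\]
Put $R=(z\mathsf m_0-\mathsf a_0)^{-1}$. For $j\ge1$, the coefficients of $[\phi_\epsilon]_j$ are finite sums of contour integrals of chains $R\mathsf b_1\cdots R\mathsf b_l\phi$, with $l\ge1$ and bounded scalar factors. Both $\phi$ and $R\mathsf m_0\kappa$ are $C^1$. Hence, for $j\geq1$,
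\begin{equation}\label{chain}
\|[\phi_\epsilon]_j\|_{H^1}=O(r),\qquad \|[\phi_\epsilon]_1\|_{H^1}=O(r^2),\qquad \int[\phi_\epsilon]_j\,\kappa\,\vol=O(r^2).
\end{equation}

To prove \eqref{b2}, set $\mathsf B_\epsilon=\mathsf a_\epsilon-\lambda\mathsf m_\epsilon$, so that
\[
G_{\phi,\psi}=\mathsf B_\epsilon(\phi_\epsilon,\psi_\epsilon)-(\lambda_\epsilon-\lambda)\,\mathsf m_\epsilon(\phi_\epsilon,\psi_\epsilon).
\]
Both factors of the last term vanish at $\epsilon=0$ and have linear part $O(r^2)$. Also $\mathsf B_0(\phi,\cdot)=\mathsf B_0(\cdot,\psi)=0$. By \eqref{chain}, $[G_{\phi,\psi}]_2=[\mathsf B_\epsilon]_2(\phi,\psi)+O(r^4)$. Up to $O(r^4)$, this equals
\[
\sum_i\epsilon_i^2\int\Big(\tfrac12|\nabla\xi_i|^2(\nabla\phi\cdot\nabla\psi-\lambda\phi\psi)-(\nabla\xi_i\cdot\nabla\phi)(\nabla\xi_i\cdot\nabla\psi)\Big)\vol .
\]
As $\zeta$ is radial, $\int_{\R^2}\nabla\zeta\otimes\nabla\zeta=a_2\,\mathrm{Id}$. The terms containing $\nabla\phi$ and $\nabla\psi$ thus cancel at order $r^2$, and \eqref{b2} follows.

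Finally, $[C_\phi]_3=\sum_{j=0}^3\int[\phi_\epsilon]_j\,[\kappa\,\vol]_{3-j}$. The term $j=3$ is $O(r^2)$. In positive degree, the coefficients of $\kappa\,\vol$ are $O(1/r)$ and supported in the bumps, so they are $O(r^{1/2})$ in $L^{4/3}$. Since $H^1\subset L^4$, the terms $j=1,2$ are $O(r^{3/2})$.

For $j=0$ we use the dilation, under which $\kappa\,\vol$ scales like a length. The graph of a compactly supported function $h$ on $\R^2$ has total mean curvature $\frac12\int\nabla h\cdot\nabla\log(1+|\nabla h|^2)$. For $h=\epsilon_i\zeta$, the cubic coefficient is
\[
a_3=\frac12\int_{\R^2}\nabla\zeta\cdot\nabla|\nabla\zeta|^2=-\frac{2\pi}3\int_0^1\zeta'(\rho)^3\,d\rho>0 .
\]
This proves \eqref{b3}.
\end{proof}

\subsection{Proof of Proposition \ref{p-gen}}

We begin with two observations at a point $p\in\W$.

(a) Suppose that at least $d+1$ smooth functions on $\B$ vanish on $\W$ near $p$. Then some nontrivial combination of them, plus a multiple of $A-1/s_*$, has zero differential at $p$. Indeed, the restrictions of their differentials to $T_p\B_*$ lie in a space of dimension $d$.

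(b) Let $G$ be smooth, vanish on $\W$ near $p$, and satisfy $dG(p)=0$. Let $\theta$ be continuous on $\Sigma$ and let $j\in\{2,3\}$. Suppose that, for every choice of the nine points, $r^{j-4}[G]_j\to\sum\theta(x_i)\epsilon_i^j$. Then $\theta\equiv0$.

To prove (b), note that $\W$ has codimension at most two in $\B$. By Hadamard's lemma, $G=y_1U_1+y_2U_2$, where the four factors are smooth and vanish at $p$. For each $r$, their differentials along our family vanish on a five-dimensional subspace $S_r\subset\R^9$. On $S_r$ we have $G=O(|\epsilon|^4)$, so $[G]_j=0$ there. Passing to a subsequence, $\sum\theta(x_i)\epsilon_i^j$ vanishes on a five-dimensional subspace $S$.

If $\theta\not\equiv0$, we can take all $\theta(x_i)\neq0$. Let $J$ be the set of coordinates that are not identically zero on $S$, and choose $a\in S$ with $a_i\neq0$ for all $i\in J$. The quadratic form $\sum_{i\in J}\theta(x_i)a_i^{j-2}\epsilon_i^2$ is nondegenerate on $\R^J$. It vanishes on $S$, by differentiation at $a$ if $j=3$. Hence $\dim S\le9/2$, a contradiction.

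Now order the eigenvalues with multiplicity. The set where the $i$-th one is simple is open, and we show that it is dense in $\W$. In a given open subset of $\W$, choose $p$ where its multiplicity is minimal, and let $\lambda$ be its value at $p$. On $\W$ near $p$ the cluster remains a single eigenvalue, so all the functions $G_{\phi,\psi}$ vanish there.

Suppose that the multiplicity is at least two. Then $\lambda>0$. Take orthonormal eigenfunctions $\phi_1,\phi_2$, and apply (a) to $G_{\phi_1,\phi_2}$ and $G_{\phi_1+\phi_2,\phi_1-\phi_2}$. By a rotation of the basis, any nontrivial combination of these is $G_{\phi,\psi}$ for some nonzero orthogonal $\phi,\psi$. So (b) applies to $G_{\phi,\psi}+\beta(A-1/s_*)$ for some $\beta\in\R$. By \eqref{b1} and \eqref{b2}, we get $\lambda\phi\psi\equiv\beta$. Integration gives $\beta=0$. This is impossible, because by unique continuation an eigenfunction cannot vanish on an open set.

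Next fix $d+1$ distinct indices. Suppose that, on an open subset of $\W$, the corresponding eigenvalues are simple and all their eigenfunctions are orthogonal to $\kappa$. Let $\phi_0,\dots,\phi_d$ be these eigenfunctions at a point $p$ of that subset. The functions $C_{\phi_i}$ vanish on $\W$ near $p$. By (a), (b), \eqref{b1} and \eqref{b3}, a nontrivial combination of the $\phi_i$ is zero, which is absurd.

We have found countably many open dense conditions that together imply the statement. Baire's theorem concludes the proof.\qed

\section{CONTROLLABILITY}

In this section, we prove that the orbit of a cyclic shape is dense, and we deduce Theorem \ref{t-main}.

\begin{proposition}\label{p-orb}
Let $\U_*\subset\B_*$ be open and connected, and let $p_0\in\U_*$ be cyclic. Then the orbit $\OO$ of $p_0$ under $\mathcal Z$ in $\U_*$ is dense in $\U_*$.
\end{proposition}

\begin{proof}
Closures of sets of shapes are taken in $\U_*$. An analytic vector field on an open subset of $\U_*$ \emph{preserves} a set $\mathcal S$ if each of its trajectories that meets $\mathcal S$ lies in $\mathcal S$. The fields of $\mathcal Z$ preserve $\OO$ and $\overline\OO$. For $q\in\mathcal S$, let $\PP_q(\mathcal S)$ be the linear span of the values at $q$ of the fields that preserve $\mathcal S$.

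By composing flows, we see that each vector of $\PP_q(\mathcal S)$ is the velocity of an analytic curve in $\mathcal S$. The flow of a preserving field pushes preserving fields to preserving fields. It therefore maps the spaces $\PP_q(\mathcal S)$ onto one another. Differentiating in time shows that the closure of $\PP_q(\mathcal S)$ contains the values of brackets of preserving fields.

\medskip
\noindent\emph{Step 1: normal directions generate all directions.} Suppose that some fields of the form $q\mapsto N_qV(q)$ preserve $\mathcal S$, and that their values at a point $q\in\mathcal S$ span a dense subspace of $N_q\ker\ell_q$. We claim that $\PP_q(\mathcal S)$ is dense in $T_q\B_*$.

By Lemma \ref{l-B}(ii), $\pi_q$ maps $T_q\B_*$ onto the tangent fields of class $H^k$, with kernel $N_q\ker\ell_q$. The closure of $\PP_q(\mathcal S)$ contains this kernel, so its image $\mathcal I$ is closed. The bracket of $NV$ and $NV'$ has tangential part $V\nabla V'-V'\nabla V$. Thus $\mathcal I$ contains this expression for all $V,V'\in\ker\ell_q$.

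By adding corrections with disjoint supports, as in Lemma \ref{l-prod}(ii), we may take any $V,V'\in\HH_q$ supported in a small disc. Let $\chi=1$ near the support of $V'$. The choices $V=\chi$ and $V=\chi X^i$ show that $\mathcal I$ contains $\nabla V'$ and $\nabla(X^iV')-2V'\nabla X^i$. Hence it contains $V'\nabla X^i$. These fields span a dense subspace, since every tangent field satisfies $W=\sum W^i\nabla X^i$. The claim follows.

\medskip
\noindent\emph{Step 2: analytic sets can be avoided.} Let $G\not\equiv0$ be analytic on a connected open subset of $\U_*$. We claim that every point of $\overline\OO$ in that subset is a limit of points of $\OO$ where $G\neq0$.

By Lemma \ref{l-prod}(ii), \eqref{span} and Step 1, $\PP_{p_0}(\OO)$ is dense. Hence $\PP_q(\OO)$ is dense for every $q\in\OO$. The lowest nonzero Taylor term of $G$ at such a point cannot vanish on this subspace. So $G$ is not identically zero on some analytic curve in $\OO$ through $q$, which proves the claim.

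\medskip
\noindent\emph{Step 3: spectral vector fields.} Fix $p\in\overline\OO$ and $\psi\in H^{k-1}$. Let $\Lambda>0$ not be an eigenvalue of $-\Delta_p$. For $q$ near $p$, let $P_q$ now be the projector for all eigenvalues below $\Lambda$, and let $M$ be its rank. Take $\Lambda$ so large that $P_p\kappa\neq0$. On a small connected neighbourhood $\mathcal N$ of $p$ in $\U_*$, define
\[
Y(q)=N_q\Big(P_q\psi-\frac{\ell_q(P_q\psi)}{\ell_q(P_q\kappa_q)}\,P_q\kappa_q\Big).
\]
Let $D(q)$ be the Gram determinant in $L^2(\vol_q)$ of the functions $\Delta_q^jP_q\kappa_q$, $0\le j<M$. Both $Y$ and $D$ are analytic, by the resolvent formula for $P_q$ and Lemma \ref{l-B}(iii).

We have $D(q)\neq0$ exactly when the first $M$ eigenvalues are simple and $\kappa_q$ is orthogonal to none of their eigenfunctions. Thus $D\not\equiv0$, by Proposition \ref{p-gen}. Where $D\neq0$, the range of $P_q$ lies in $\K_q\subset\D_q$. By \eqref{span}, $Y$ is tangent to $\overline\OO$ at such points. The invariance theorem shows that $Y$ preserves $\overline\OO$ within $\{D\neq0\}$.

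\medskip
\noindent\emph{Step 4: crossing the walls $\{D=0\}$.} We claim that $Y$ preserves $\overline\OO$ on all of $\mathcal N$. Let $\Phi_t$ be its flow. Let $q\in\overline\OO$ be such that $\Phi_tq\in\mathcal N$ for $0\le t\le b$. We must show that $\Phi_bq\in\overline\OO$; negative times are covered by changing the sign of $\psi$. As $\overline\OO$ is closed, we may replace $q$, finitely many times, by an arbitrarily close point of $\overline\OO$.

By Step 2, we may assume $D(q)D(\Phi_bq)\neq0$. The analytic function $t\mapsto D(\Phi_tq)$ then has finitely many zeros, all in $(0,b)$. Apply Weierstrass preparation at each of them; its proof by contour integrals allows parameters in a Banach space. For $q'$ near $q$, the zeros of $D(\Phi_tq')$ in $[0,b]$ are then the real roots of a monic real polynomial whose coefficients are analytic in $q'$.

The number of distinct complex roots is the rank of the Hankel matrix of their power sums. It is therefore maximal outside the zero set of a nonzero analytic minor. By Step 2, we may assume that it is constant near $q$. The roots then have constant multiplicities and are analytic in $q'$, and real roots stay real. Call the real roots $t_1(q')<\dots<t_l(q')$.

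Near $q_i=\Phi_{t_i(q)}q$, define
\[
G_i(x)=t_i\big(\Phi_{-t_i(q)}x\big)-t_i(q).
\]
This is the only small time $t$ for which $D(\Phi_tx)=0$, and $YG_i=-1$. So $\W_i=\{G_i=0\}$ is an analytic hypersurface of $\B_*$. By Proposition \ref{p-gen} with $d=1$ and Lemma \ref{l-prod}(ii), it contains points $x$ arbitrarily close to $q_i$ with $\D_x=\HH_x$. At such a point, $Y(x)$ lies in the closed span of $\mathcal Z$. Hence $Z_iG_i(x)\neq0$ for some $Z_i\in\mathcal Z$.

The analytic function $q'\mapsto(Z_iG_i)(\Phi_{t_i(q')}q')$ is therefore not identically zero on a connected neighbourhood of $q$. We keep $G_i$ and $Z_i$ fixed and use Step 2 once more. We may then assume that, for every $i$, the field $Z_i$ is transversal to $\W_i$ at the point where our trajectory meets $\W_i$.

Now follow the trajectory. By Step 3 and closedness, it stays in $\overline\OO$ up to and including its first meeting point $x\in\W_1$. The flow of $\pm Z_1$ gives points $x'\in\overline\OO$ arbitrarily close to $x$ with $G_1(x')<0$. Their forward $Y$-trajectories avoid $\{D=0\}$ for a time independent of $x'$, so they stay in $\overline\OO$ for that time. Letting $x'\to x$, we get $\Phi_tx\in\overline\OO$ for small $t>0$. Repeating this at each wall gives $\Phi_bq\in\overline\OO$.

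\medskip
\noindent\emph{Step 5: conclusion.} As $\psi$ and $\Lambda$ vary, the vectors $Y(p)$ are dense in $N_p\ker\ell_p$. By Step 1, $\PP_p(\overline\OO)$ is dense in $T_p\B_*$. So every vector is tangent to $\overline\OO$, at every $p\in\overline\OO$. The invariance theorem, applied to constant fields in a chart, shows that $\overline\OO$ is open. Since $\U_*$ is connected, $\overline\OO=\U_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-main}]
View $\gamma$ as a path in $\B_*$ and fix a small $\eta>0$. Divide $[0,1]$ into equal intervals $I_1,\dots,I_N$, on each of which $\gamma$ has diameter less than $\eta$ in $C^m$. Let $\U^i\subset\B$ be the open set defined by
\[
\|X-\gamma_{i/N}\|_{C^m}<\eta,\qquad \|1/A-s_*\|_{H^k}<\eta .
\]
Let $\U^i_*$ be the component of $\U^i\cap\B_*$ that contains $\gamma(I_i)$.

Set $p_0=\gamma_0$ and $p_N=\gamma_1$. For $0<i<N$, Proposition \ref{p-gen} gives a cyclic shape $p_i\in\U^i_*\cap\U^{i+1}_*$. By Propositions \ref{p-red} and \ref{p-orb}, we have $p_{i-1}\rightsquigarrow p_i$ within $\U^i$.

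Choose the $N$ controls from the last to the first, so that each phase ends in the neighbourhood from which the next one works. By \eqref{heat}, we can take the final neighbourhoods so small that each phase may be prolonged by any waiting time. For large $T$ we can thus give every phase the duration $T/N$. The left-hand side of \eqref{track} is then at most $C\eta$, where $C$ depends only on the embedding $H^k\subset C^m$. This proves \eqref{track}.

It remains to prove genericity. Consider the condition that the first $M$ eigenvalues are simple and that $\kappa$ is orthogonal to none of their eigenfunctions. It is open, and by Proposition \ref{p-gen} it is dense in $\B_*$, for every odd $k\geq7$. Smooth shapes are dense in $\B_*$, by Lemma \ref{l-B}(i) and rescaling. The condition is therefore open and dense in the $C^\infty$ topology. We conclude by intersecting over $M$.
\end{proof}

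\section{OBSTRUCTION AWAY FROM CRITICAL POINTS}

In this section, we prove Theorem \ref{t-obs} by correcting $I$ into a Lyapunov function.

\begin{proof}[Proof of Theorem \ref{t-obs}]
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\vol)$ on the current surface. The constants below do not depend on $T$ or on the small number $\delta$. The function $\sigma=s-\bar s$ has zero mean and satisfies, in $L^2$,
\[
\dot\sigma=\Delta\sigma-u\,\alpha+O(\delta\|\sigma\|),\qquad \alpha=\bar sF(\bar s)(\kappa-\bar\kappa).
\]

If $X$ has normal velocity $V$, then $X+\rho n$ has normal velocity $V+\dot\rho$. The latter has zero mean on that surface, because the enclosed volume is fixed. Marking quantities on the parallel surface by $\rho$, we get $\dot I=\langle\omega,V\rangle$, where $\omega\,\vol=(\kappa_\rho-\bar\kappa_\rho)\vol_\rho$. The function $\omega$ has zero mean and $V=uF(s)$, so
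\[
\dot I=u\langle\beta,\sigma\rangle+O(\delta\|\sigma\|^2),\qquad \beta=F'(\bar s)\,\omega .
\]

Put $c=F'(s_*)/(s_*F(s_*))$ and $e=\beta-c\alpha$. The function $e$ vanishes when $X=X_0$, so it is $O(\delta)$ in $C^2$. The norm $\|\alpha\|$ is bounded below, since $X_0$ has nonconstant mean curvature. Define the symmetric operator
\[
B\sigma=\frac{\langle\alpha,\sigma\rangle e+\langle e,\sigma\rangle\alpha}{\|\alpha\|^2}-\frac{\langle e,\alpha\rangle\langle\alpha,\sigma\rangle}{\|\alpha\|^4}\,\alpha .
\]
It satisfies $(c+B)\alpha=\beta$, and it has norm $O(\delta)$ from $L^2$ to $C^2$. The time derivatives of $\vol$, $\alpha$ and $e$ are uniformly $O(|u|)$.

Set $\mathcal L=I+\frac12\langle(c+B)\sigma,\sigma\rangle$. In $\dot{\mathcal L}$ the terms that are linear in $\sigma$ cancel, and we are left with
\[
\dot{\mathcal L}=-c\,\|\nabla\sigma\|^2+O(\delta\|\sigma\|^2).
\]
For small $\delta$, Poincar\'e's inequality gives $c\dot{\mathcal L}\le0$, and the operator $c(c+B)$ is nonnegative. As $\sigma(0)=0$,
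\[
cI(X(T))\le c\mathcal L(T)\le c\mathcal L(0)=cI(X_0).
\]
This is the stated inequality, because $c$ has the sign of $F(s_*)F'(s_*)$.

If $X_0$ is cyclic, then $\bar\kappa\neq0$. Choose a smooth $V$ with $\int\kappa V\vol=0$ and $c\bar\kappa\int V\vol<0$. Rescale $X_0+\tau Vn$ to have constant area; the scale factor is $1+O(\tau^2)$. Along this path, the derivative of $cI$ at $\tau=0$ is $-c\bar\kappa\int V\vol>0$. A short initial piece of the path therefore cannot be tracked in the sense of \eqref{track}, for $m=4$ and small $\varepsilon$.
\end{proof}

\section*{CONCLUSION}

We have determined what the non-commutativity of growth and diffusion can achieve for a generic surface under normal growth. Under \eqref{crit}, one scalar rate of either sign steers a cyclic surface approximately along every isotopy of constant total area, with a signal that stays positive and nearly uniform. Away from critical points of the response, small controls cannot do this.

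Three questions remain open. We do not know whether cyclicity can be weakened to the mere absence of Euclidean symmetries. Our proof gives no bound on the time needed for a given accuracy. Finally, shrinkage is used in every cycle, and we have not described the shapes reachable with $u\ge0$.

\end{document}
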